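\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{YEAST in Finite Samples:\\ Sequential Testing under Arbitrary Repeated-User Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of an online experiment return many times and keep their assignment, so the cumulative difference between the groups is generally not a martingale. The YEAST test compares this difference with a constant boundary. Its known Type-I error guarantee is asymptotic and needs a sign-balance condition that returning users can violate. For nonnegative metrics, we prove a finite-sample guarantee with no condition on the dependence between events. Under the strong null, given the event stream, the difference reaches a level $b$ with probability at most $2\{1-\Phi(b/\sqrt{q+12m^2})\}$, where $q$ is its terminal variance and $m$ is the largest total of one user. The factor $2$ and the order of the correction $m^2$ are optimal. The bound yields a test with the YEAST boundary that keeps its level even when the variance estimate is wrong. We also give an asymptotic extension to outcomes of both signs.
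\end{abstract}

\section{Introduction}

Continuous monitoring of an A/B experiment lets a harmful change be withdrawn early, provided the repeated checks are accounted for. Kurennoy, Dodin, Gurbanov, and Peleteiro Ramallo~\cite{yeast} proposed a particularly simple rule, YEAST. It follows the cumulative difference $S_n$ between the groups over $N$ events and raises an alarm when $S_n$ exceeds a multiple of the terminal standard deviation $\sigma_N$. Their main theorem states that, under the null,
\begin{equation}\label{eq:old}
\Pr\Big\{\max_{n\le N}S_n>\gamma\sigma_N\Big\}\le 2(1-\Phi(\gamma))+o(1).
\end{equation}

This result has no rate of convergence, and its use requires a consistent variance estimate. It also assumes that, given almost any history, the rest of the sum is nonnegative with probability at least about one half. Returning users carry assignments that have already been revealed, and it is shown in~\cite{yeast} that the assumption can fail with only two events per user.

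We remove these restrictions for nonnegative metrics such as counts, viewing time, and gross revenue. Our \textbf{main contributions} are:
\begin{itemize}
\item A finite-sample version of~\eqref{eq:old} for every nonnegative event stream (Theorem~\ref{thm:main}). It needs no sign-balance, moment, or central limit assumption. For $K$ users of comparable size, the $o(1)$ term becomes $O(1/K)$. This is smaller than the Berry--Esseen order $K^{-1/2}$, and it is the best possible order (Proposition~\ref{prop:sharp}).
\item A test with the same boundary as YEAST whose level is at most $\alpha$ for any value of the variance input (Corollary~\ref{cor:budget}). It remains valid under the composite null that the treatment harms no one (Corollary~\ref{cor:noharm}).
\item A proof of~\eqref{eq:old} for outcomes of both signs when no user dominates and, in aggregate, users do not reverse their earlier contributions (Theorem~\ref{thm:signed}).
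\end{itemize}

\noindent
Section~\ref{sec:related} places these results in the literature. Section~\ref{sec:method} describes the test and states the guarantees, and Section~\ref{sec:sharp} examines their sharpness. Sections~\ref{sec:limitations} and~\ref{sec:conclusion} give limitations and conclusions. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\subsection{Martingale Methods}

Always-valid tests~\cite{johari,howard} obtain time-uniform guarantees from nonnegative supermartingales. This structure can be lost when outcomes accrue after assignment. For one delayed event per unit, Lindon and Kallus~\cite{lindon} show that the treatment-effect error is in general not a martingale in any filtration, and they combine two asymptotic single-arm confidence sequences. Their aim is to estimate an effect, whereas ours is to test a null in finite samples with any number of events per unit.

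\subsection{Group Sequential Methods}

For Brownian motion, the YEAST boundary is the continuous O'Brien--Fleming boundary~\cite{obf}. Our stopping rule borrows the idea of monitoring up to a prescribed amount of information from Lan and DeMets~\cite{lan}. Perini et al.~\cite{perini} handle returning users by estimating the correlation of daily increments and calibrating by simulation. Sequential randomisation tests~\cite{plamadeala} find boundaries by resampling the assignments at each look. Our bound also rests on randomisation alone, but it has a closed form.

\subsection{Maximal Inequalities for Random Signs}

Given a nonnegative event stream, $S_n$ is a sum of independent signs whose coefficients increase with $n$. Let $q$ be its terminal variance. Motivated by a conjecture of Szatzschneider, Bednorz and Martynek~\cite{bm} proved for such processes that $\Pr\{\max_nS_n\ge8b\}\le53\Pr\{S_N\ge b\}$.

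The increments of $S_n$ are associated, so the extension of Doob's inequality by Newman and Wright~\cite{nw} also applies and gives the bound $e^{-b^2/2q}$. At the 5\% level this requires $b\approx2.45\sqrt q$. Even the best convex function in Doob's inequality requires $2.06\sqrt q$ in the Gaussian limit, against $1.96\sqrt q$ for YEAST. We take from~\cite{nw} the idea of using the monotonicity of the crossing event.

If the signs were Gaussian variables, the bound $2(1-\Phi(b/\sqrt q))$ would follow at once from Slepian's inequality~\cite{slepian}. For signs that bound is false. With one event per user, L\'evy's inequality can be combined with the terminal tail bounds of Bentkus and Dzindzalieta~\cite{bd} or Pinelis~\cite{pinelis}, which lose a constant factor at a fixed level. It can also be combined with the Berry--Esseen theorem, which loses a term of order $K^{-1/2}$. We are not aware of an earlier bound of the form in Theorem~\ref{thm:main}, even in that special case.

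\section{YEAST with a Variance Budget}\label{sec:method}

\subsection{Problem Setup and Notation}

We use the setting of~\cite{yeast}. Event $i$ has a real outcome $Y_i$ and comes from subject $U_i$. Subject $u$ has sign $A_u=1$ in control and $A_u=-1$ in treatment. Let $\mathcal H$ be the $\sigma$-field generated by the event stream $\{(Y_i,U_i):i\ge1\}$. The subject totals, the monitored difference, and its maximum are
\[
T_{u,n}=\sum_{i\le n}Y_i\mathbf 1\{U_i=u\},\qquad
S_n=\sum_uA_uT_{u,n},\qquad M_N=\max_{0\le n\le N}S_n.
\]
Our bounds involve the observable quantities
\begin{equation}\label{eq:qmv}
q_n=\sum_uT_{u,n}^2,\qquad m_n=\max_u|T_{u,n}|,\qquad v_n=q_n+12m_n^2.
\end{equation}
We write $\sigma_N^2=\var(S_N)$. The standard normal density, distribution function, and quantiles are $\phi$, $\Phi$, and $z_p$. We set $\Psi=1-\Phi$, with $\Psi(b/0)=0$ for $b>0$.

\subsection{Assumptions and the Null Hypothesis}

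The design and the strong null are those of~\cite{yeast}.

\medskip\noindent\textbf{Assumption A (Random Assignment)} \textit{The signs $A_u$ are independent and uniform on $\{-1,1\}$.}

\medskip\noindent$\mathbf{H_0}$: \textit{the family $\{A_u\}$ is independent of $\mathcal H$.}

\medskip\noindent
Together they give $\E[S_n\mid\mathcal H]=0$ and $\var(S_n\mid\mathcal H)=q_n$. The proof of~\eqref{eq:old} in~\cite{yeast} uses three further conditions. The first is the terminal central limit theorem,
\begin{equation}\label{eq:clt}
0<\sigma_N<\infty,\qquad S_N/\sigma_N\stackrel{d}{\to}\mathcal N(0,1).
\end{equation}
The second is sign-balance: $\Pr\{S_N-S_k\ge0\mid\text{data up to }k\}\ge\frac12-o(1)$ almost surely, uniformly for $k$ outside a final window of length $o(N)$. The third is that the increments in that window are negligible. For the finite-sample results we replace all three by one condition.

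\medskip\noindent\textbf{Assumption B (Constant Sign)} \textit{The outcomes of any one subject are either all nonnegative or all nonpositive.}

\medskip\noindent
This holds for every nonnegative metric. It also holds for every real-valued metric with one event per subject. Apart from it, the joint law of the outcomes and subject identities is arbitrary.

\subsection{Proposed Sequential Testing Method}

Algorithm~\ref{alg} replaces the event cap of YEAST by a variance budget $v$, fixed before randomisation. Under Assumption~B the sequence $v_n$ is nondecreasing, and monitoring ends when it exceeds $v$.

\begin{algorithm}[ht]
\caption{YEAST with a variance budget}\label{alg}
\begin{algorithmic}
\Require $v>0$, $\alpha\in(0,1)$
\For{$n=1,2,\ldots$}
\State update $S_n$ and $v_n$
\If{$v_n>v$} \State stop without rejecting
\ElsIf{$S_n\ge z_{1-\alpha/2}\sqrt v$} \State reject and stop
\EndIf
\EndFor
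\end{algorithmic}
\end{algorithm}

\subsubsection{Informal Derivation of the Bound}

This subsection only motivates the proof. With returning subjects, L\'evy's inequality itself fails. Suppose that subject 1 spends $1$, subject 2 spends $2$, and subject 1 spends $1$ again. Then $\Pr\{M_3\ge1\}=3/4$, while $2\Pr\{S_3\ge1\}=1/2$.

We therefore use a test function, in the spirit of Burkholder's method~\cite{osekowski}. Let each outcome accrue continuously, so that only one subject's total moves at a time. Compare the two trajectories that differ only in this subject's sign. If just one of them is still below the boundary, it is the one moving away from it. If both are, we need an inequality between the values of the test function at two points.

A natural test function is the probability that a Gaussian variable with the remaining variance is smaller in modulus than the distance to the boundary. It satisfies the two-point inequality only up to an error that accumulates logarithmically. We add to the Gaussian variable one artificial subject with a random sign and a large total $h$. Choosing $h$ to track the remaining fourth cumulant cancels the leading error. What is left is integrable, and it costs at most $12m_N^2$ in variance.

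\subsubsection{Setting the Input Parameter}

Taking $v$ to be the pre-experiment estimate of $\sigma_N^2$ reproduces the YEAST boundary. A poor estimate changes the duration and the power of the test, but the level stays at most $\alpha$. With a table of subject totals, \eqref{eq:qmv} can be updated in constant time per event. For heavy-tailed nonnegative metrics one may cap each subject's total at a prespecified value $c$. This preserves the assumptions and limits the correction to $12c^2$.

\subsubsection{Formal Statements}

We begin with the two ingredients of the proof. Fix a deterministic stream of $N$ nonnegative outcomes. For $t\in(i-1,i)$, let
\begin{equation}\label{eq:a}
a(t)=T_{U_i,i-1}+(t-i+1)Y_i
\end{equation}
be the interpolated total of the active subject, so that $\dot a(t)=Y_i$. Subscripts $y,t,\theta,H$ denote partial derivatives.

\begin{lemma}[Pairing]\label{lem:pair}
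Suppose Assumption~A holds. Let $F(y,t)\le1$ be continuous on $\R\times[0,N]$ and continuously differentiable on each $\R\times[i-1,i]$, with $F(0,t)=0$. Suppose that for every noninteger $t$, with $a=a(t)$,
\begin{enumerate}
\item[(i)] $F_y(y,t)\ge0$ and $F_t(y,t)\ge0$ for $y\ge0$;
\item[(ii)] $F_t(y-a,t)+F_t(y+a,t)\ge\dot a\,[F_y(y-a,t)-F_y(y+a,t)]$ for $y>a$.
\end{enumerate}
Then $\Pr\{M_N<b\}\ge F(b,0)$ for every $b>0$.
\end{lemma}

For $\theta,H>0$ and $h=\sqrt H$, define
\begin{equation}\label{eq:G}
G(y;\theta,H)=\Phi\Big(\frac{y+h}{\sqrt\theta}\Big)+\Phi\Big(\frac{y-h}{\sqrt\theta}\Big)-1.
\end{equation}

\begin{lemma}[Two-Point Inequality]\label{lem:two}
Let $0\le a\le h$ and put
\begin{equation}\label{eq:params}
r=\frac{a^2}{H},\qquad\beta=\frac H\theta,\qquad
\kappa=\frac{2r(1-r)\beta^2}{1-\beta},\qquad\Lambda=-(1-r)G_\theta-rG_H.
\end{equation}
If $\beta\le1/2$, then for all $y\ge0$ we have $\Lambda(y)\ge0$ and
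\begin{equation}\label{eq:two}
2a\,[\Lambda(y-a)+\Lambda(y+a)]\ge(1-\kappa)\,[G_y(y-a)-G_y(y+a)].
\end{equation}
\end{lemma}

\begin{theorem}[Finite-Sample False Detection Rate Control]\label{thm:main}
Suppose $\mathrm H_0$ and Assumptions~A and~B hold. Let $N$ be any finite horizon, deterministic or $\mathcal H$-measurable. Then for every $b>0$, almost surely,
\begin{equation}\label{eq:main}
\Pr\{M_N\ge b\mid\mathcal H\}\le2\Psi\bigg(\frac{b}{\sqrt{q_N+12m_N^2}}\bigg).
\end{equation}
\end{theorem}

\begin{corollary}[Level of the Budgeted Test]\label{cor:budget}
Under $\mathrm H_0$ and Assumptions~A and~B, for every $v>0$ and $\alpha\in(0,1)$, Algorithm~\ref{alg} rejects with probability at most $\alpha$. So does the two-sided version that compares $|S_n|$ with $z_{1-\alpha/4}\sqrt v$.
\end{corollary}

The one-sided test is valid under a larger null, by the monotonicity argument used for bounded nulls in~\cite{caughey}. Consider finitely many subjects. Let $T^0_u(t)$ and $T^1_u(t)$ be the totals that subject $u$ would have at calendar time $t$ under control and under treatment. These are nondecreasing step functions that start at zero and have finitely many jumps in bounded intervals. Events with the same timestamp are processed together.

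\begin{corollary}[No-Harm Null]\label{cor:noharm}
Suppose Assumption~A holds and the signs are independent of the potential totals. If $T^1_u(t)\ge T^0_u(t)$ for all $u$ and $t$, then Algorithm~\ref{alg} rejects with probability at most $\alpha$.
\end{corollary}

Theorem~\ref{thm:main} also gives a rate for the unmodified test.

\begin{corollary}[Original YEAST Boundary]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, let $0<\sigma_N<\infty$. For every $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$, such that
\[
\Pr\{M_N\ge\gamma\sigma_N\}\le2\Psi(\gamma)+C_\gamma\bigg(\frac{\E[m_N^2]}{\sigma_N^2}+\frac{\var(q_N)}{\sigma_N^4}\bigg).
\]
\end{corollary}

\begin{example}[Streams without Sign-Balance]
The stream used in~\cite{yeast} to show that sign-balance can fail is deterministic, with unit outcomes and two events per subject. There $\sigma_N^2=q_N\ge N$ and $m_N\le2$, so for every $N$,
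\[
\Pr\{M_N\ge\gamma\sigma_N\}\le2\Psi\big(\gamma/\sqrt{1+48/N}\big).
\]
As a second example, let $K$ subjects each produce one positive outcome per day for a fixed number of days, at least two. Let their histories be bounded and i.i.d., with any dependence across days. All signs are known after the first day. On the event that they all equal $-1$, the remainder is surely negative, so sign-balance fails. Here $\sigma_N^2$ is proportional to $K$, $m_N$ is bounded, and $\var(q_N)=O(K)$. Corollary~\ref{cor:rate} bounds the false detection rate by $2\Psi(\gamma)+O(1/K)$.
\end{example}

Next we drop Assumption~B, for example to allow refunds. Let $T^*_{u,n}$, $q_n^*$, and $m_n^*$ be computed from the outcomes $|Y_i|$, and let
\[
\rho_N=\max_{0\le k\le n\le N}\ \sum_uT_{u,k}(T_{u,k}-T_{u,n}).
\]
This measures how far later outcomes reverse earlier ones in aggregate.

\begin{theorem}[Outcomes of Both Signs]\label{thm:signed}
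Suppose $\mathrm H_0$, Assumption~A, and~\eqref{eq:clt} hold as the deterministic horizon $N\to\infty$. The stream may depend on $N$. If
\begin{equation}\label{eq:signed}
m_N^*=o_p(\sigma_N),\qquad q_N^*=O_p(\sigma_N^2),\qquad\rho_N=o_p(\sigma_N^2),
\end{equation}
then $\Pr\{M_N\ge\gamma\hat\sigma_N\}\le2\Psi(\gamma)+o(1)$ for every $\gamma>0$ and every $\hat\sigma_N$ with $\hat\sigma_N/\sigma_N\to_p1$.
\end{theorem}

Under Assumption~B we have $\rho_N=0$ and $\E[q^*_N]=\sigma_N^2$, so only the first condition in~\eqref{eq:signed} remains. Finally, the budgeted test keeps the consistency of YEAST.

\begin{proposition}[Power]\label{prop:power}
Suppose Assumption~B holds, $S_n/n\to_p\mu>0$, and $q_n=O_p(n)$. Then for fixed $\alpha$, Algorithm~\ref{alg} rejects with probability tending to one as $v\to\infty$.
\end{proposition}

\section{Sharpness of the Guarantees}\label{sec:sharp}

Table~\ref{tbl} shows the cost of the finite-sample guarantee at the 5\% level.

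\begin{table}[ht]
\caption{One-Sided 5\% Boundary from Theorem~\ref{thm:main}, in Units of $\sqrt{q_N}$}\label{tbl}
\centering
\begin{tabular}{lcccc}
\hline
$q_N/m_N^2$ & $100$ & $1{,}000$ & $10{,}000$ & $\infty$\\
\hline
boundary & 2.074 & 1.972 & 1.961 & 1.960\\
\hline
\end{tabular}
\end{table}

\begin{proposition}[Lower Bounds]\label{prop:sharp}
Suppose Assumption~A holds.
\begin{enumerate}
\item[(a)] The constant $12$ in~\eqref{eq:main} cannot be replaced by a number below $z_{3/4}^{-2}-1=1.198\ldots$
\item[(b)] Let $N$ subjects have one unit outcome each. Let $b$ be an integer of the same parity as $N$, and let $\gamma=b/\sqrt N$ stay in a compact subset of $(0,\infty)$. Then
\[
\Pr\{M_N\ge b\}=2\Psi(\gamma)+\frac{7-\gamma^2}{6}\cdot\frac{\gamma\phi(\gamma)}{N}+O(N^{-2}).
\]
\item[(c)] For every $k\ge1$ there is a sequence of deterministic streams with outcomes $\pm1$ that satisfies~\eqref{eq:clt}, the first two conditions in~\eqref{eq:signed}, and $\max_{n\le N}q_n=q_N$, and for which
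\[
\liminf\Pr\{M_N\ge\gamma\sigma_N\}\ge1-(1-2\Psi(\gamma))^{k+1}\quad\text{for all }\gamma>0.
\]
\end{enumerate}
\end{proposition}

Part~(b) shows that neither the factor $2$ nor the order of the error in Corollary~\ref{cor:rate} can be improved. Moreover,
\[
2\Psi\big(\gamma/\sqrt{1+c/N}\big)=2\Psi(\gamma)+c\gamma\phi(\gamma)/N+O(N^{-2}).
\]
A correction $cm_N^2$ therefore needs $c\ge(7-\gamma^2)/6$ even in arbitrarily large experiments. At the 5\% level this means $c>0.52$. Part~(c) shows that we can omit neither Assumption~B from Theorem~\ref{thm:main} nor the condition on $\rho_N$ from Theorem~\ref{thm:signed}.

\section{Limitations}\label{sec:limitations}

We assume equal allocation and do not cover the null of a zero average effect. When a subject's outcomes can change sign, our guarantee is only asymptotic. The conditions~\eqref{eq:signed} then differ from those of~\cite{yeast}, and we do not claim that they cover every stream allowed there. The best constant in~\eqref{eq:main} lies between $1.19$ and $12$ and remains unknown. The two-sided test uses a union bound and is not claimed to be sharp. Theorem~\ref{thm:main} compares the maximum with a Gaussian tail, so it does not settle Szatzschneider's conjecture, which compares it with the tail of $S_N$.

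\section{Conclusion}\label{sec:conclusion}

For nonnegative metrics, random assignment alone justifies the constant YEAST boundary, however often users return. Adding twelve times the largest squared user total to the variance makes the Brownian crossing formula an upper bound in every finite sample. A correction of this order is necessary.

\section*{Appendix}
\appendix

\section{Proofs and Auxiliary Statements}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Interpolate the totals linearly to functions $T_u(t)\ge0$, and let $S(t)=\sum_uA_uT_u(t)$. Let $\tau$ be the first time $S(t)$ reaches $b$, with $\tau=\infty$ if there is none. Then $\{\tau>N\}=\{M_N<b\}$. Since $S$ is continuous and $F(0,t)=0$, the process
\[
\Gamma(t)=F(b-S(t),t)\mathbf 1\{\tau>t\}=F(b-S(t\wedge\tau),t\wedge\tau)
\]
is continuous and piecewise continuously differentiable. There are finitely many sign vectors. Fix a noninteger $t$ that is not a possible value of $\tau$, and let $u$ be the subject active at $t$.

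Fix all signs except $A_u$, and put $y=b-\sum_{u'\ne u}A_{u'}T_{u'}(t)$. Let $J_\pm$ be the value of $\mathbf 1\{\tau>t\}$ when $A_u=\pm1$. As $T_u\ge0$ at all times, $J_+\le J_-$. The two values of $\dot\Gamma(t)$ add up to
\[
J_+\,(F_t-\dot aF_y)(y-a,t)+J_-\,(F_t+\dot aF_y)(y+a,t).
\]
If $J_+=J_-=1$, then $y>a$ and the sum is nonnegative by~(ii). If $J_+=0$ and $J_-=1$, then $y+a>0$ and it is nonnegative by~(i). Otherwise it is zero. Thus $\E\Gamma(t)$ is nondecreasing, and $\Pr\{\tau>N\}\ge\E\Gamma(N)\ge\Gamma(0)=F(b,0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $p(s)=\theta^{-1/2}\phi(s/\sqrt\theta)$. Then $G_y=p(y+h)+p(y-h)$ and
\[
G_\theta=-\frac{(y+h)p(y+h)+(y-h)p(y-h)}{2\theta},\qquad
G_H=\frac{p(y+h)-p(y-h)}{2h}.
\]
For $y\ge0$, clearly $G_H\le0$. The inequality $G_\theta\le0$ is equivalent to $y\ge h\tanh(hy/\theta)$, which holds because $\beta\le1$. Hence $\Lambda\ge0$. Both sides of~\eqref{eq:two} vanish if $a=0$ or $y=0$, so assume $a,y>0$.

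\emph{Step 1: an algebraic form of~\eqref{eq:two}.} Write $\psi(s)=\tanh(s)/s$ and
\[
\lambda=y/\theta,\qquad x=h\lambda,\qquad f=\psi(x),\qquad g=\psi(\sqrt r\,x),\qquad D=\psi(\sqrt r\,\beta).
\]
Note that $0<f\le g\le1$ and $0<D\le1$. Let $\eps,\eps'$ be independent fair signs, and let $\eta=y+a\eps+h\eps'$. Expanding $\eta^2$ and using $e^{-s\eps}=(1-\eps\tanh s)\cosh s$ gives
\[
p(\eta)=c\,(1-\eps a\lambda g)(1-\eps'h\lambda f)(1-\eps\eps'ahD/\theta),
\]
where $c>0$ does not depend on the signs. It follows that
\[
-\E[\eps p(\eta)]=ca\lambda P,\qquad-\E[\eps'p(\eta)]=ch\lambda Q,\qquad\E[\eta p(\eta)]=c\theta\lambda R,
\]
where
\[
P=g-\beta Df,\qquad Q=f-r\beta Dg,\qquad R=1-r\beta Dx^2fg-r\beta P-\beta Q.
\]
The left side of~\eqref{eq:two} equals $4ca\lambda[(1-r)R+rQ]$, and the right side equals $4ca\lambda(1-\kappa)P$. Since $P\ge(1-\beta)g$, it suffices to show that
\begin{equation}\label{eq:goal}
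\Delta:=(1-r)R+rQ-P\ge-2r(1-r)\beta^2g.
\end{equation}

\emph{Step 2: extracting the factor $r(1-r)$.} We use the classical expansion $\psi(s)=\sum_{k\ge1}2/(s^2+c_k)$, where $c_k=\pi^2(k-\frac12)^2$. In particular, $\sum_k2/c_k=1$. Let $Z$ equal $x^2/c_k$ with probability $2/c_k$, so that $f=\E(1+Z)^{-1}$ and $g=\E(1+rZ)^{-1}$. Set
\[
I_j=\E\frac{Z^j}{(1+Z)(1+rZ)},\qquad j=0,1,2.
\]
Then
\begin{equation}\label{eq:I}
g=I_0+I_1,\qquad f=I_0+rI_1,\qquad1=I_0+(1+r)I_1+rI_2.
\end{equation}
We have $\Delta=(1-r)(R-Q)-(P-Q)$, where
\begin{align*}
P-Q&=(1-r)(I_1-\beta DI_0),\\
R-Q&=1-f-\beta f-r\beta Dx^2fg-r\beta(1-D)g+r\beta^2D(f+g).
\end{align*}
Substituting $1-f=I_1+rI_2$ and $\beta f=\beta I_0+r\beta I_1$ gives
\[
\Delta=(1-r)\Big\{r\big[I_2-\beta I_1-\beta Dx^2fg+\beta^2D(f+g)\big]-\beta(1-D)(I_0+rg)\Big\}.
\]
The inequality $s\coth s\le1+s^2/3$ gives $1-D\le Dr\beta^2/3$. Hence $D\ge1-\beta/6$ and $D(1-\beta/3)\ge1-\beta/2$. Since also $I_0+rg\le f+g$, we obtain
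\begin{equation}\label{eq:B}
\Delta\ge r(1-r)B,\qquad B:=I_2-\beta I_1-\beta x^2fg+\beta^2(1-\beta/2)(f+g).
\end{equation}

\emph{Step 3: bounding $B$.} Put $w=(I_1+I_2)/g$. By~\eqref{eq:I}, $w=(1-g)/(rg)$. The Cauchy--Schwarz inequality gives $g^2\le I_0(I_0+2I_1+I_2)=I_0\,g(1+w)$. Hence $f\ge I_0\ge g/(1+w)$, and so
\begin{equation}\label{eq:first}
I_2-\beta I_1=gw-(1+\beta)(g-I_0)\ge g\,\frac{w^2-\beta w}{1+w},\qquad f+g\ge g\,\frac{2+w}{1+w}.
\end{equation}

Let $\ell(s)=s\coth s-1=\sum_{k\ge1}2s^2/(s^2+\pi^2k^2)$. The ratio $\ell(s)/s^2$ is decreasing, which has two consequences. First, $w=\ell(\sqrt r\,x)/r\ge\ell(x)$. Second, $x\ell'(x)\le2\ell(x)$. Direct differentiation gives $x\ell'=x^2-\ell-\ell^2$, so $x^2\le\ell(\ell+3)$, where $\ell=\ell(x)$. Since $f=1/(1+\ell)$ and $s(s+3)/(1+s)$ is increasing,
\begin{equation}\label{eq:second}
x^2f\le\frac{w(w+3)}{1+w}.
\end{equation}

Inserting~\eqref{eq:first} and~\eqref{eq:second} into the definition of $B$ yields
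\[
(1+w)\Big(\frac Bg+2\beta^2\Big)\ge(1-\beta)w^2-\beta\Big(4-3\beta+\frac{\beta^2}2\Big)w+\beta^2(4-\beta).
\]
The discriminant of this quadratic in $w$ is $\beta^3[\beta(3-\beta/2)^2-4]$. It is negative, because $\beta(3-\beta/2)^2$ increases on $[0,\frac12]$ to $121/32<4$. Thus $B\ge-2\beta^2g$, and~\eqref{eq:B} gives~\eqref{eq:goal}.
\end{proof}

\begin{lemma}[Return to a Gaussian Tail]\label{lem:gauss}
For $y\ge0$ and $\beta=H/\theta$, we have $1-G(y;\theta,H)\le2\Psi\big(y/\sqrt{\theta e^\beta}\big)$.
\end{lemma}

\begin{proof}
Both $G$ and $\tilde G(y)=1-2\Psi(y/\sqrt{\theta e^\beta})$ are distribution functions on $[0,\infty)$ that vanish at zero. Their densities satisfy
\[
\log\frac{G_y}{\tilde G_y}=\log\cosh\frac{hy}\theta-\frac{(1-e^{-\beta})y^2}{2\theta}.
\]
The function $s^{-2}\log\cosh s=\int_0^1t\,\psi(st)\,dt$ is decreasing. So $G_y-\tilde G_y$ changes sign at most once, and only from positive to negative. As $G-\tilde G$ vanishes at $0$ and at $\infty$, it is nonnegative.
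\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\mathcal H$. The stream and $N$ are then fixed, and the signs remain independent and fair. For each subject with nonpositive outcomes, negate both the outcomes and $A_u$. This leaves $S_n$ and the law of the signs unchanged, so we may assume that all $Y_i\ge0$. The case $m_N=0$ is trivial. Otherwise rescale so that $m_N=1$. Then $0\le a(t)\le1$ and $\int_0^N2a\dot a\,dt=q_N$.

\emph{Step 1: the parameters.} With $r,\beta,\kappa$ as in~\eqref{eq:params} and $a=a(t)$, solve
\begin{equation}\label{eq:ode}
\dot\theta=-(1-r)\nu,\qquad\dot H=-r\nu,\qquad\nu=\frac{2a\dot a}{1-\kappa},\qquad\theta(N)=4,\quad H(N)=1
\end{equation}
backwards in time, one interval $[i-1,i]$ after another. On each interval the vector field is smooth on the open set where $0<H<\theta$ and $\kappa<1$. While the solution stays in this set, $\nu\ge0$. Hence $H\ge1$ and $r\le1$. Moreover,
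\[
\frac d{dt}\Big[\theta-\frac{(H-1)^2}2\Big]=-(1-a^2)\nu\le0.
\]
Consequently,
\begin{equation}\label{eq:inv}
\theta\ge4+\frac{(H-1)^2}2=\frac{H^2-2H+9}2=2H+\frac{(H-3)^2}2.
\end{equation}
It follows that $\beta\le1/2$, $0\le\kappa\le1/4$, and $\nu$ is bounded. The solution therefore stays in a compact subset of the open set and extends to all of $[0,N]$.

\emph{Step 2: the test function.} Let $F(y,t)=G(y;\theta(t),H(t))$. Then $F\le1$, $F(0,t)=0$, $F_y\ge0$, and $F_t=\nu\Lambda$. Lemma~\ref{lem:two} gives condition~(i) of Lemma~\ref{lem:pair}. Multiplying~\eqref{eq:two} by $\dot a/(1-\kappa)$ gives condition~(ii). Let $\theta_0,H_0,\beta_0$ be the values at $t=0$. By Lemmas~\ref{lem:pair} and~\ref{lem:gauss},
\begin{equation}\label{eq:almost}
\Pr\{M_N\ge b\}\le2\Psi\big(b/\sqrt{\theta_0e^{\beta_0}}\big).
\end{equation}

\emph{Step 3: the variance cost.} Since $\nu=2a\dot a+\kappa\nu$, equations~\eqref{eq:ode} give
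\[
\theta_0+H_0=5+q_N+\int_0^N\kappa\nu\,dt.
\]
By~\eqref{eq:inv}, $\beta\le2H/(H^2-2H+9)$. Therefore
\[
\kappa\nu\le\frac{2\beta^2}{1-\beta}(-\dot H)\le\Big(\frac{4H}{H^2-4H+9}-\frac{4H}{H^2-2H+9}\Big)(-\dot H).
\]
Integrating over $H\in[1,\infty)$ gives
\[
\int_0^N\kappa\nu\,dt\le2\log\frac43+\frac8{\sqrt5}\Big(\frac\pi2+\arctan\frac1{\sqrt5}\Big)-\frac\pi{\sqrt2}=5.478\ldots<5.5.
\]
For $0\le\beta\le1/2$ we have $e^\beta\le1+\beta+0.6\beta^2$, since $4(e^{1/2}-3/2)<0.6$. Also $H^2/\theta\le9/4$, by~\eqref{eq:inv} and the identity $9(H^2-2H+9)-8H^2=(H-9)^2$. Hence
\[
\theta_0e^{\beta_0}\le\theta_0+H_0+0.6\,H_0^2/\theta_0\le q_N+5+5.5+1.35<q_N+12.
\]
Together with~\eqref{eq:almost}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
For $k\ge1$, let $N_k=\max\{0\le n\le k:v_n\le v\}$. This horizon is $\mathcal H$-measurable and $v_{N_k}\le v$. Theorem~\ref{thm:main} gives $\Pr\{M_{N_k}\ge z_{1-\alpha/2}\sqrt v\}\le\alpha$. This event contains every rejection among the first $k$ events, so the claim follows as $k\to\infty$. For the two-sided test, apply the result at level $\alpha/2$ to the signs $A_u$ and to the signs $-A_u$.
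\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noharm}]
Let $S(t)$ and $v(t)$ be the observed difference and budget use at calendar time $t$. Let $S^0(t)$ and $v^0(t)$ be computed with the same signs from the totals $T_u^0(t)$. The observed totals differ from these only for subjects with $A_u=-1$, for whom they are at least as large. Thus $S(t)\le S^0(t)$ and $v(t)\ge v^0(t)$. A rejection on the observed data therefore implies a rejection on the stream of jumps of the $T_u^0$. That stream satisfies the conditions of Corollary~\ref{cor:budget}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $\chi(s)=2\Psi(\gamma/\sqrt s)$ for $s\ge0$. Both $\chi'(s)=\gamma s^{-3/2}\phi(\gamma/\sqrt s)$ and $\chi''$ are bounded. With $X=q_N/\sigma_N^2$, Taylor's theorem gives
\[
\chi(v_N/\sigma_N^2)\le\chi(1)+\chi'(1)(X-1)+\tfrac12\|\chi''\|_\infty(X-1)^2+12\|\chi'\|_\infty\,m_N^2/\sigma_N^2.
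\]
By Theorem~\ref{thm:main}, the left side bounds the conditional crossing probability. Take expectations and use $\E X=1$.
\end{proof}

The next proof uses Slepian's inequality~\cite{slepian} in the following form. If $\xi,\xi'$ are centred Gaussian vectors with $\E\xi_j^2=\E\xi_j'^2$ and $\E\xi_j\xi_l\ge\E\xi'_j\xi'_l$ for all $j,l$, then $\Pr\{\max_j\xi_j\ge b\}\le\Pr\{\max_j\xi'_j\ge b\}$ for all $b$. We also use the reflection principle~\cite{mp}: a standard Brownian motion $W$ reaches $b>0$ by time $1$ with probability $2\Psi(b)$. The partition by accumulated variance follows~\cite{bm}.

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
By continuity of $\Psi$, it suffices to treat $\hat\sigma_N=\sigma_N$. Rescale so that $\sigma_N=1$. Since $|\cos s-e^{-s^2/2}|\le s^4$, for each real $s$ we have
\[
\big|\E[e^{isS_N}\mid\mathcal H]-e^{-s^2q_N/2}\big|\le\min\{2,s^4m_N^2q_N\}\to_p0.
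\]
By~\eqref{eq:clt}, $\E e^{-s^2q_N/2}\to e^{-s^2/2}$. The continuity theorem for Laplace transforms gives $q_N\to_p1$.

Choose $\epsilon_N\downarrow0$ such that $|q_N-1|+m_N^*+\rho_N\le\epsilon_N$ with probability tending to one. The probability that $q_N^*>L$ is small for large $L$, uniformly in large $N$. After conditioning on $\mathcal H$, it therefore suffices to prove the bound for every sequence of deterministic streams with $q_N\to1$, $m_N^*\to0$, $\rho_N\to0$, and $q_N^*\le L$.

Fix $\delta>0$ and $0<\eta<\gamma/2$. Put $k=\lceil L/\delta\rceil$ and $n_j=\max\{0\le n\le N:q_n^*\le j\delta\}$ for $0\le j\le k$. Then $n_k=N$, and $S_n=0$ for $n\le n_0$. The jumps of $q_n^*$ are at most $(m_N^*)^2$, which is eventually below $\delta$. From then on,
\[
\sum_u\big(T^*_{u,n_{j+1}}-T^*_{u,n_j}\big)^2\le q^*_{n_{j+1}}-q^*_{n_j}\le2\delta.
\]
Split the outcomes in the block $(n_j,n_{j+1}]$ into $\max(Y_i,0)$ and $\min(Y_i,0)$. Each part satisfies Assumption~B, with $q+12m^2\le26\delta$. Theorem~\ref{thm:main} and a union bound give
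\begin{equation}\label{eq:grid}
\Pr\{M_N\ge\gamma\}\le\Pr\Big\{\max_jS_{n_j}\ge\gamma-2\eta\Big\}+4k\,\Psi\big(\eta/\sqrt{26\delta}\big).
\end{equation}

The vector $(S_{n_j})_{j\le k}$ is a sum of independent centred vectors with entries bounded by $m_N^*\to0$. Its covariances are bounded by $L$. By the Lindeberg theorem, every subsequence has a further subsequence along which it converges in law to a centred Gaussian vector, with covariances $c_{jl}$, say. We have $c_{kk}=1$, and $\rho_N\to0$ gives $c_{jl}\ge c_{jj}$ for $j\le l$. By the Cauchy--Schwarz inequality, $c_{jj}\le c_{ll}\le1$ for $j\le l$. Slepian's inequality therefore applies with $\xi_j'=W(c_{jj})$. So the first term on the right of~\eqref{eq:grid} has upper limit at most $2\Psi(\gamma-2\eta)$. Let $\delta\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Take $n=\lfloor v^{3/4}\rfloor$. Then $v_n\le13q_n=o_p(v)$ and $S_n/\sqrt v\to_p\infty$. Since the sequence $(v_j)$ is nondecreasing, the test rejects by event $n$ with probability tending to one.
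\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Take one unit outcome and $b=1$. A valid constant $c$ must satisfy $1/2\le2\Psi(1/\sqrt{1+c})$, that is, $c\ge z_{3/4}^{-2}-1$.

(b) Reflection for the simple random walk gives $\Pr\{M_N<b\}=\E\operatorname{sgn}(b-S_N)$. For every integer $j$,
\[
\operatorname{sgn}j=\frac2\pi\int_0^{\pi/2}\sin(2jt)\cot t\,dt.
\]
Since $b-S_N$ is even,
\[
\Pr\{M_N<b\}=\frac2\pi\int_0^{\pi/2}\sin(bt)\cos^Nt\,\cot t\,dt.
\]
Substitute $t=s/\sqrt N$. The bounds $\cos^Nt\le e^{-s^2/2}$ and $0\le t\cot t\le1$ show that the range $s>N^{1/8}$ contributes $O(N^{-2})$. On the remaining range,
\[
t\cot t\,\cos^Nt=e^{-s^2/2}\Big(1-\frac{s^2}{3N}-\frac{s^4}{12N}+O\Big(\frac{s^4+s^8}{N^2}\Big)\Big).
\]
For $j=0,2,4$, the integral $\frac2\pi\int_0^\infty s^{j-1}\sin(\gamma s)e^{-s^2/2}\,ds$ equals $1-2\Psi(\gamma)$, $2\gamma\phi(\gamma)$, and $2\gamma(3-\gamma^2)\phi(\gamma)$, respectively. The expansion follows because $\frac23+\frac{3-\gamma^2}6=\frac{7-\gamma^2}6$.

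(c) Take $k+1$ consecutive blocks with $K$ new subjects each. In every block, each subject first produces the outcome $1$. In all blocks but the last, each subject then produces the outcome $-1$. We have $\max_nq_n=q_N=\sigma_N^2=K$, $m_N^*=2$, and $q_N^*=(4k+1)K$, and~\eqref{eq:clt} holds as $K\to\infty$. Each block starts from $S_n=0$ with a simple random walk of $K$ steps. These $k+1$ walks are independent, and each reaches $\gamma\sqrt K$ with probability tending to $2\Psi(\gamma)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bm} W.~Bednorz and R.~Martynek. A L\'evy--Ottaviani type inequality for the Bernoulli process on an interval. arXiv:1812.05985, 2018.

\bibitem{bd} V.~K. Bentkus and D.~Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli}, 21, 2015. arXiv:1307.3451.

\bibitem{caughey} D.~Caughey, A.~Dafoe, X.~Li, and L.~Miratrix. Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B}, 85, 2023.

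\bibitem{howard} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{The Annals of Statistics}, 49(2):1055--1080, 2021.

\bibitem{johari} R.~Johari, P.~Koomen, L.~Pekelis, and D.~Walsh. Always valid inference: Continuous monitoring of A/B tests. \emph{Operations Research}, 70(3):1806--1821, 2022.

\bibitem{yeast} A.~Kurennoy, M.~Dodin, T.~Gurbanov, and A.~Peleteiro Ramallo. YEAST: Yet another sequential test. arXiv:2406.16523, 2024.

\bibitem{lan} K.~K.~G. Lan and D.~L. DeMets. Discrete sequential boundaries for clinical trials. \emph{Biometrika}, 70(3):659--663, 1983.

\bibitem{lindon} M.~Lindon and N.~Kallus. Design-based anytime-valid inference for randomized experiments with delayed outcomes and staggered entry. arXiv:2603.25971, 2026.

\bibitem{mp} P.~M\"orters and Y.~Peres. \emph{Brownian Motion}. Cambridge University Press, 2010.

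\bibitem{nw} C.~M. Newman and A.~L. Wright. Associated random variables and martingale inequalities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 59:361--371, 1982.

\bibitem{obf} P.~C. O'Brien and T.~R. Fleming. A multiple testing procedure for clinical trials. \emph{Biometrics}, 35(3):549--556, 1979.

\bibitem{osekowski} A.~Os\k{e}kowski. \emph{Sharp Martingale and Semimartingale Inequalities}. Birkh\"auser, 2012.

\bibitem{perini} L.~Perini, M.~Garrard, R.~Friedberg, R.~Kumar, H.~Nassif, A.~Zaidi, and P.~Alcain. Let them peek: Group sequential designs for A/B testing. arXiv:2610.27899, 2026.

\bibitem{pinelis} I.~Pinelis. An asymptotically Gaussian bound on the Rademacher tails. \emph{Electronic Journal of Probability}, 17, 2012. arXiv:1007.2137.

\bibitem{plamadeala} V.~Plamadeala and W.~F. Rosenberger. Sequential monitoring with conditional randomization tests. \emph{The Annals of Statistics}, 40, 2012. arXiv:1205.6043.

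\bibitem{slepian} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41:463--501, 1962.

\end{thebibliography}
\end{document}
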